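\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\BN}{\mathcal{BN}}
\newcommand{\PKr}{\mathrm{PK}^{(r)}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Prediction Rule for a Generalised Poisson-Kingman Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
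\maketitle

\begin{abstract}
The prediction rule of Griffiths, Maller \& Shemehsavar (2024) for samples from a normalised negative binomial process is derived from the Laplace functional which defines the process, using the product rule and one gamma integral. No Poisson representation, Palm formula or posterior calculation is needed. Their posterior decomposition and partition formula follow from the same identity.

\medskip
\noindent{\small{\bf Keywords:} negative binomial process; Poisson-Kingman class; prediction rule; Laplace functional.}
\end{abstract}

\section{Introduction}

\cite{GMS} found the distribution of the next observation, given the first $n$, in a sample from a normalised negative binomial process. This is their main result, Theorem 3.1. It parallels the rule of \cite{JLP} for normalised random measures with independent increments. Their proof conditions on a gamma variable to make the process Poisson, imports a joint law which James et al.\ obtained by Palm calculus, and integrates out the gamma variable to reach the posterior. The posterior mean is then evaluated through an exponential change of measure and two multiple integrals.

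The shortest alternative we know of in the literature goes through the exchangeable partition probability function (EPPF). One takes the Poisson-Kingman EPPF of \citet[Corollary 6]{P03}, averages it over the gamma variable, and applies the ratio formula for species sampling models in \cite{P96}. (For the truncated stable density, the negative binomial EPPF is in \citet[Theorem 8.1]{ISM}.) The work then lies in the quoted EPPF, which rests on the size-biased sampling theory of \cite{PPY} or on an iterated Palm formula. Another established method takes higher derivatives of Laplace transforms on small disjoint sets around the observations, isolates the leading term, and lets the sets shrink; see for instance \cite{LNP}.

Here we argue directly from the definition. The Laplace functional of the unnormalised measure has the form $\Psi^{-r}$, and we differentiate it once for each observation. At every stage the result is a power of $\Psi$ times one factor for each distinct value seen so far. The next derivative falls either on the power of $\Psi$, which creates a new value, or on one of the other factors, which repeats an old one. Thus the terms of the product rule are the terms of the prediction rule. The Poisson representation, the Palm formula, and the integrations over latent jumps and over the mixing variable all drop out. What remains is one induction and the gamma integral which removes the normalisation. No result about point processes or random partitions is quoted in the proof of the rule.

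The devices we use have earlier sources. It is classical that a derivative of a Laplace functional inserts a factor of the random measure \citep[Proposition 12.1.V]{DVJ}. The closest precedent for our argument is \citet[Section 2]{J02}, who finds the conditional Laplace functionals of a Poisson process by induction on the number of observations, and remarks that such a step can be iterated for other random measures. Our measure $\Lambda_n$ is the moment measure in his Eq.~(16). The gamma integral is used as in \cite{P03} and \cite{JLP}, and our last step is the ratio argument of \cite{P96}, written out. The contribution of this paper is to run the induction on the negative binomial measure itself, where it closes on the explicit functions \eqref{W} and makes the intermediate Poisson theory unnecessary.

\subsection{The setup}

Let $G_0$ be a distribution on $\R$ without atoms, and let $(\xi_i)$ be i.i.d.\ with law $G_0$, independent of a sequence $(J_i)$ of positive random variables with finite sum. Put
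\begin{equation}\label{G}
\mu=\sum_i J_i\delta_{\xi_i},\qquad T=\mu(\R),\qquad G=\mu/T .
\end{equation}
Given $\mu$, the observations $X_1,X_2,\ldots$ are i.i.d.\ with law $G$. We write $\bfX=(X_1,\ldots,X_n)$. Its distinct values, in order of appearance, are $Y_1,\ldots,Y_k$, and their multiplicities are $\bfn=(n_1,\ldots,n_k)$. For a fixed $\bfx\in\R^n$ we use $y_1,\ldots,y_k$ and $\bfn$ in the same way. Appending a new value changes $\bfn$ to $(\bfn,1)$, and appending $y_i$ changes it to $\bfn+\bfe_i$, where $\bfe_i$ is the $i$th unit vector. Finally, $\mu(f)=\int f\,\rmd\mu$, and $\mu^n$ is the $n$-fold product of $\mu$.

\subsection{The classes $\BN(r,\rho)$ and $\PKr(\rho)$}

Fix $r>0$ and a Borel function $\rho\ge0$ on $(0,\infty)$ with
\begin{equation}\label{cond}
\int_0^\infty \min(1,s)\rho(s)\,\rmd s<\infty
\qquad\text{and}\qquad \int_0^\infty\rho(s)\,\rmd s=\infty .
\end{equation}

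\begin{definition}[\citealp{Greg}]
The points $(J_i)$ form a negative binomial process $\BN(r,\rho)$ if, for every Borel $u\ge0$,
\begin{equation}\label{lap}
\EE\, e^{-\sum_i u(J_i)}=\Big(1+\int_0^\infty(1-e^{-u(s)})\rho(s)\,\rmd s\Big)^{-r}.
\end{equation}
\end{definition}

By monotone convergence, it makes no difference whether $u$ is required to be bounded. From now on $(J_i)$ are the ranked points of such a process. The law of $(J_i/T)$ is the generalised Poisson-Kingman distribution $\PKr(\rho)$ of \cite{IM}, and the law of $\MM^{(r)}=\sum_i\delta_{(J_i,\xi_i)}$ is denoted by $\BN(r,\rho,G_0)$. Taking $u(s)=vs$ and letting $v\to0$ and $v\to\infty$ shows that \eqref{cond} is just the condition $0<T<\infty$ a.s., which is needed to define $G$.

\section{Posterior Distributions for $\PKr(\rho)$}

We keep the notation of \cite{GMS}. For $v>0$ and $m\ge1$ let
\[
\psi(v)=1+\int_0^\infty(1-e^{-vs})\rho(s)\,\rmd s,\qquad
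\pi_m(v)=\int_0^\infty s^me^{-vs}\rho(s)\,\rmd s,
\]
and set $\psi(0)=1$. By \eqref{cond} and dominated convergence these functions are finite and positive, and
\begin{equation}\label{der}
\psi'=\pi_1,\qquad \pi_m'=-\pi_{m+1}\qquad\text{on }(0,\infty).
\end{equation}
With $r^{[k]}=\Gamma(r+k)/\Gamma(r)$, define for $n\ge 1$
\begin{equation}\label{g}
g_r(v,\bfn)=\frac{v^{n-1}}{\Gamma(n)}\,\frac{r^{[k]}}{\psi(v)^{r+k}}\prod_{i=1}^k\pi_{n_i}(v),
\qquad p(\bfn)=\int_0^\infty g_r(v,\bfn)\,\rmd v .
\end{equation}

The idea is to let $v$ depend on location. For a bounded Borel function $f$ on $\R$ with $\inf f>0$, and $\bfx\in\R^n$, put
\begin{equation}\label{W}
\Psi(f)=\int\psi(f(z))\,G_0(\rmd z),\qquad
W_f(\bfx)=\frac{r^{[k]}}{\Psi(f)^{r+k}}\prod_{i=1}^k\pi_{n_i}(f(y_i)).
\end{equation}
For the constant function $v$ we then have $g_r(v,\bfn)=v^{n-1}W_v(\bfx)/\Gamma(n)$. To allow for ties, we take densities with respect to the finite measures $\Lambda_n$ on $\R^n$ given by
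\begin{equation}\label{Lam}
\Lambda_{n+1}(\rmd\bfx,\rmd z)=\Lambda_n(\rmd\bfx)\Big(G_0+\sum_{i=1}^k\delta_{y_i}\Big)(\rmd z).
\end{equation}
Here $\Lambda_0$, like $\mu^0$, is the unit mass on the empty sequence, for which $k=0$. As $G_0$ has no atoms, the $k+1$ unit masses in \eqref{Lam} produce the $k+1$ ways of extending the pattern of ties in $\bfx$, one each. Hence every pattern of ties, that is, every partition of $\{1,\ldots,n\}$, has $\Lambda_n$-mass $1$.

All our results come from the following identity. Proofs are in the Appendix.

\begin{proposition}\label{key}
For all $n\ge0$, Borel $B\subseteq\R^n$, and bounded Borel $f$ with $\inf f>0$,
\begin{equation}\label{main}
\EE\big(e^{-\mu(f)}\mu^n(B)\big)=\int_B W_f(\bfx)\,\Lambda_n(\rmd\bfx).
\end{equation}
\end{proposition}

One consequence is the posterior decomposition in Theorems 2.1 and 2.2 of \cite{GMS}. We record it although the prediction rule no longer depends on it. As in \cite{JLP}, let $V_n$ have, given $\mu$ and $\bfX$, the gamma distribution with shape $n$ and rate $T$.

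\begin{theorem}\label{post}
Given $\bfX$, the variable $V_n$ has density $g_r(v,\bfn)/p(\bfn)$. Given $\bfX$ and $V_n=v$, the process $\MM^{(r)}$ is distributed as
\begin{equation}\label{postM}
\widetilde\MM+\sum_{i=1}^k\delta_{(J_i^v,Y_i)},\qquad
\widetilde\MM\sim\BN\Big(r+k,\frac{e^{-vs}\rho(s)}{\psi(v)},G_0\Big),
\end{equation}
where $\widetilde\MM,J_1^v,\ldots,J_k^v$ are independent and $J_i^v$ has density $s^{n_i}e^{-vs}\rho(s)/\pi_{n_i}(v)$. Under the same conditioning, $\mu$ is distributed as
\begin{equation}\label{postmu}
\mu_{\bfX}^v=\int_{s>0}s\,\widetilde\MM(\rmd s,\cdot)+\sum_{i=1}^kJ_i^v\delta_{Y_i},
\end{equation}
and $G$ as $\mu_{\bfX}^v/\mu_{\bfX}^v(\R)$.
\end{theorem}

\section{Prediction Rules}

We now come to the main theorem of \cite{GMS}.

\begin{theorem}\label{predict}
Let $G$ be built as in \eqref{G} from a $\BN(r,\rho)$ process. For each $n\ge1$, almost surely,
\begin{equation}\label{pred}
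\PP(X_{n+1}\in\rmd z\mid\bfX)=\frac1{p(\bfn)}
\Big(\omega_0^{(n)}G_0(\rmd z)+\frac1n\sum_{i=1}^k\omega_i^{(n)}\delta_{Y_i}(\rmd z)\Big),
\end{equation}
where
\[
\omega_0^{(n)}=\frac{r+k}{n}\int_0^\infty v\,\frac{\pi_1(v)}{\psi(v)}\,g_r(v,\bfn)\,\rmd v,
\qquad
\omega_i^{(n)}=\int_0^\infty v\,\frac{\pi_{n_i+1}(v)}{\pi_{n_i}(v)}\,g_r(v,\bfn)\,\rmd v,
\quad 1\le i\le k.
\]
\end{theorem}

\begin{remark}
(i) (Normalisation.) The factor $1/p(\bfn)$ is not printed in Theorem 3.1 of \cite{GMS}. It has to be understood there: their proof uses $g_r$ as the conditional density of $V_n$, and their Proposition 3.1 shows that the weights add to $p(\bfn)$. Both parts of that proposition are immediate here. The first is \eqref{pred} evaluated on $\R$. The second says that $p(\bfn)$ sums to $1$ over the partitions of $\{1,\ldots,n\}$, and our proof shows that $p$ is the EPPF.

\smallskip\noindent
(ii) (An example.) For $\rho(s)=\alpha s^{-\alpha-1}e^{-s}/\Gamma(1-\alpha)$, $0<\alpha<1$, we have $\psi(v)=(1+v)^\alpha$. With $\theta=r\alpha$, a beta integral gives
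\[
p(\bfn)=\frac{\alpha^kr^{[k]}}{\theta^{[n]}}\prod_{i=1}^k(1-\alpha)^{[n_i-1]}.
\]
So \eqref{pred} has the two-parameter Poisson-Dirichlet weights $(\theta+k\alpha)/(\theta+n)$ and $(n_i-\alpha)/(\theta+n)$.

\smallskip\noindent
(iii) (Atoms in $G_0$.) An arbitrary $G_0$ is the image of the uniform law under its quantile function $q$. We may then take $X_j=q(X_j')$, where $(X_j')$ comes from the model with uniform base distribution. Applying $q$ to the rule for $(X_j')$ shows that \eqref{pred} still holds, provided the blocks are those of $(X_1',\ldots,X_n')$ and are included in the conditioning.

If the blocks are read from $\bfX$ alone, the absence of atoms, tacit in \cite{GMS}, cannot be dropped. In (ii) take $\alpha=1/2$, $r=2$ and $G_0=(\delta_0+\delta_1)/2$. Then
\[
\PP(X_3=1\mid X_1=X_2=0)=\frac{p(2,1)/4+p(1,1,1)/8}{p(2)/2+p(1,1)/4}=\frac3{10},
\]
whereas \eqref{pred} would give $1/4$.

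\smallskip\noindent
(iv) (Finitely many points.) If $0<\int\rho<\infty$, then $G$ is defined only on $\{T>0\}$. The theorem and its proof remain valid conditionally on this event. The density in \eqref{law} below is divided by $\PP(T>0)$, and this constant cancels in \eqref{pred}.
\end{remark}

\section{Appendix: Proofs}

The first two proofs make up the whole argument for the prediction rule.

\begin{proof}[Proof of Proposition \ref{key}]
We use induction on $n$. For bounded Borel $f\ge0$ let $\phi(s)=\int e^{-sf(z)}G_0(\rmd z)$. Averaging over the $\xi_i$, and then taking $u=-\log\phi$ in \eqref{lap}, gives
\begin{equation}\label{base}
\EE\,e^{-\mu(f)}=\EE\prod_i\phi(J_i)
=\Big(1+\int_0^\infty(1-\phi(s))\rho(s)\,\rmd s\Big)^{-r}=\Psi(f)^{-r}.
\end{equation}
This is the case $n=0$.

Suppose \eqref{main} holds for $n$. Take a Borel set $A\subseteq\R$, replace $f$ by $f+t\one_A$, and apply $-\rmd/\rmd t$ at $t=0$. We may do so under the integral signs, because both measures are finite and both integrands have bounded derivatives. Indeed, for small $|t|$ we have $f+t\one_A\ge a$ for some $a>0$; on the left $T^{n+1}e^{-aT}$ is bounded, and on the right $\Psi\ge1$ and $\pi_m\le\pi_m(a)$.

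The left side becomes $\EE\big(e^{-\mu(f)}\mu^{n+1}(B\times A)\big)$. On the right, \eqref{der} and the product rule turn $W_f(\bfx)$ into
\begin{equation}\label{prod}
W_f(\bfx)\Big(\int_A\frac{(r+k)\pi_1(f(z))}{\Psi(f)}\,G_0(\rmd z)
+\sum_{i=1}^k\frac{\pi_{n_i+1}(f(y_i))}{\pi_{n_i}(f(y_i))}\,\one_A(y_i)\Big).
\end{equation}
But by the definition \eqref{W},
\begin{equation}\label{ratio}
\frac{W_f(\bfx,z)}{W_f(\bfx)}=
\begin{cases}
(r+k)\,\pi_1(f(z))/\Psi(f), & z\notin\{y_1,\ldots,y_k\},\\[2pt]
\pi_{n_i+1}(f(y_i))/\pi_{n_i}(f(y_i)), & z=y_i,
\end{cases}
\end{equation}
and the first case applies to $G_0$-almost every $z$. So \eqref{prod} equals $\int_AW_f(\bfx,z)\,(G_0+\sum_i\delta_{y_i})(\rmd z)$. By \eqref{Lam}, this proves \eqref{main} for $n+1$ on the sets $B\times A$. Finite measures which agree on these sets agree on all Borel sets of $\R^{n+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{predict}]
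Take $f\equiv v$ in \eqref{main} and integrate against $v^{n-1}\rmd v/\Gamma(n)$. Since $\int_0^\infty v^{n-1}e^{-vT}\rmd v=\Gamma(n)T^{-n}$, Tonelli's theorem gives
\begin{equation}\label{law}
\PP(\bfX\in B)=\EE\big(T^{-n}\mu^n(B)\big)=\int_Bp(\bfn)\,\Lambda_n(\rmd\bfx).
\end{equation}
In particular, the positive number $p(\bfn)$ is the probability of any one pattern of ties with block sizes $\bfn$, so it is finite. The same formula for $n+1$, together with \eqref{Lam}, reads
\[
\PP(\bfX\in B,\,X_{n+1}\in A)
=\int_B\Big(p(\bfn,1)\,G_0(A)+\sum_{i=1}^kp(\bfn+\bfe_i)\,\one_A(y_i)\Big)\Lambda_n(\rmd\bfx).
\]
Comparing with \eqref{law}, we see that $\PP(X_{n+1}\in A\mid\bfX=\bfx)$ is the last integrand divided by $p(\bfn)$. Finally, multiply \eqref{ratio}, with $f\equiv v$, by $v^nW_v(\bfx)/\Gamma(n+1)=(v/n)g_r(v,\bfn)$ and integrate over $v$. This gives $p(\bfn,1)=\omega_0^{(n)}$ and $p(\bfn+\bfe_i)=\omega_i^{(n)}/n$, which proves \eqref{pred}.
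\end{proof}

For the posterior we also use two standard facts \citep[Chapters 1 and 2]{Kal}. The law of a finite random measure $\eta$ on $\R$ is determined by the values $\EE e^{-\eta(h)}$ for bounded Borel $h\ge0$. Also, the map $\eta\mapsto\sum_{z:\,\eta\{z\}>0}\delta_{(\eta\{z\},z)}$, which lists the atoms of $\eta$, is measurable.

\begin{proof}[Proof of Theorem \ref{post}]
Let $h\ge0$ be bounded and Borel. Replacing $\rho(s)$ by $e^{-vs}\rho(s)/\psi(v)$ replaces $\psi(\cdot)$ by $\psi(v+\cdot)/\psi(v)$. So by \eqref{base} and independence, the measure \eqref{postmu} satisfies, for fixed $\bfx$ and $v$,
\[
\EE\,e^{-\mu_{\bfx}^v(h)}
=\Big(\frac{\Psi(v+h)}{\psi(v)}\Big)^{-(r+k)}\prod_{i=1}^k\frac{\pi_{n_i}(v+h(y_i))}{\pi_{n_i}(v)}
=\frac{W_{v+h}(\bfx)}{W_v(\bfx)}.
\]
Given $\mu$, the pair $(\bfX,V_n)$ has law $\mu^n(\rmd\bfx)\,v^{n-1}e^{-vT}\rmd v/\Gamma(n)$. Hence \eqref{main} with $f=v+h$ gives, for Borel $B\subseteq\R^n$ and $C\subseteq(0,\infty)$,
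\[
\EE\big(e^{-\mu(h)};\,\bfX\in B,\,V_n\in C\big)
=\int_C\int_B\EE\big(e^{-\mu_{\bfx}^v(h)}\big)\,g_r(v,\bfn)\,\Lambda_n(\rmd\bfx)\,\rmd v .
\]
The case $h=0$ shows that $(\bfX,V_n)$ has law $g_r(v,\bfn)\Lambda_n(\rmd\bfx)\rmd v$, which yields the conditional density of $V_n$. Letting $h$ vary, for each fixed $B$ and $C$, identifies the conditional law of $\mu$ as that of $\mu_{\bfx}^v$. The statement about $G$ follows by normalising.

Since $G_0$ has no atoms, the $\xi_i$ are a.s.\ distinct, and so are all the locations in \eqref{postM}. The map which lists atoms therefore sends $\mu$ to $\MM^{(r)}$ and \eqref{postmu} to \eqref{postM}, which proves the statement about $\MM^{(r)}$.
\end{proof}

\end{document}
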